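# Online Learning versus Offline Learning: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that seeing the sequence of instances in advance is of limited help in the mistake-bound model. Ben-David, Kushilevitz and Mansour showed that a class with on-line mistake bound $k$ has off-line mistake bound $\Omega(\sqrt{\log k})$ on its worst sequence. Later work raised this to $\Omega(\log k)$, and then to the optimal $\Omega(\sqrt k)$. Our proof gives the optimal order directly, in the form $\sqrt{2k}-\log k-\frac12$. It repeats a single pigeonhole argument and uses no outside results.

**Keywords:** On-Line Learning, Off-Line (Transductive) Learning, Mistake-Bound

## 1. Introduction

In the *mistake-bound* model (Littlestone, 1988) a learner guesses the labels of instances one after another, and is told the true label after each guess. Its cost is the number of wrong guesses. We compare two versions of the model:

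- The *on-line* model, where an adversary discloses each instance only when its turn comes.
- The *worst sequence off-line* model (Ben-David, Kushilevitz & Mansour, 1997), also called *transductive*, where the adversary must publish the whole unlabeled sequence at the start.

Write $M_{\text{on-line}}$ and $M_{\text{worst}}$ for the optimal costs. Clearly $M_{\text{worst}}\le M_{\text{on-line}}$, and the question is how wide the gap can be. Theorem 6 of (Ben-David, Kushilevitz & Mansour, 1997) states that
$$M_{\text{worst}}=\Omega\left(\sqrt{\log M_{\text{on-line}}}\right).$$
The argument there expresses both measures as ranks of trees. It then builds a sequence in phases, using a Ramsey-type lemma to control the ranks of a growing family of subtrees.

Two stronger bounds followed.¹ Let $k=M_{\text{on-line}}$. Hanneke, Moran and Shafer (2023) obtained $\Omega(\log k)$. They keep one function for each leaf of a shattered tree, present the tree in breadth-first order, and count the consistent functions. Their adversary forces a mistake when these functions are balanced enough, and otherwise follows the majority.

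The work closest to ours is (Chase, Hanneke, Moran & Shafer, 2025), which obtained $\Omega(\sqrt k)$ and showed this order to be optimal. That proof tunes a balance threshold $\varepsilon$ and constructs a short sequence by simulating all executions of the resulting adversary. It then bounds the length of the sequence, verifies that every execution identifies a single function, and weighs the functions lost in forcing rounds against those lost in majority rounds.

We prove that $m=M_{\text{worst}}$ satisfies
$$k\le \frac{m(m+1)}2+m\log k .$$
The simplification comes from not fixing the adversary's rule in advance. Given a set of functions, we follow the majority until one function is left, and only then look back for the step that discarded the most. That step splits off two large subsets, and *appending elements to the sequence cannot undo a split*. So we can treat the subsets one at a time, rereading the sequence from its beginning for each. This removes the threshold, the simulation and the two kinds of rounds. Ranks and Ramsey-type lemmas are not needed either.

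Several ingredients are borrowed. Doubling a family of subclasses level by level comes from (Ben-David, Kushilevitz & Mansour, 1997). Counting one function per leaf and following the majority come from (Hanneke, Moran & Shafer, 2023). The insight that a sequence of length exponential in $m$, rather than in $k$, suffices and yields a quadratic relation is due to (Chase et al., 2025). Our pigeonhole step is a relative of the argument for halving with membership queries (Hegedűs, 1995, Hellerstein, Pillaipakkamnatt, Raghavan & Wilkins, 1996).

Section 2 defines the models, and Section 3 recalls the one fact about trees that we need. Section 4 introduces splits and proves the bound.

## 2. The Model

Let $\mathcal C$ be a nonempty class of boolean functions on an instance space $\mathcal X$, and let $S\subseteq\mathcal X$ be finite. We identify functions that agree on $S$. A *sequence* is a list of distinct elements of $S$, and an *ordering* is a sequence containing all of $S$. Logarithms are to base 2.

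Fix an ordering $\sigma=s_1,s_2,\ldots$ and a target $c\in\mathcal C$. At step $p$, a deterministic algorithm receives $s_p$, predicts a bit, and is then told $c(s_p)$. An on-line algorithm knows $\mathcal C$ and $S$ beforehand. An off-line algorithm knows $\sigma$ as well.

- $M_{\text{on-line}}(S,\mathcal C)$ is the least bound on the number of mistakes that an on-line algorithm can guarantee for all orderings and all targets in $\mathcal C$.
- $M(\sigma,\mathcal C)$ is the least bound that an off-line algorithm can guarantee on $\sigma$ for all targets in $\mathcal C$.
- $M_{\text{worst}}(S,\mathcal C)$ is the maximum of $M(\sigma,\mathcal C)$ over all orderings $\sigma$.

Note that $M(\sigma,V)\le M(\sigma,\mathcal C)$ for every nonempty $V\subseteq\mathcal C$.

## 3. Labeled Trees

Consider a complete binary tree in which each internal node has a label from $S$, a 0-child and a 1-child. A function $f$ travels from the root to a leaf by moving from a node labeled $x$ to its $f(x)$-child. A class *shatters* the tree if every leaf is reached by one of its functions. All the proofs discussed above start from the next lemma (Littlestone, 1988). We include its standard proof.

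**LEMMA 1** *If $M_{\text{on-line}}(S,\mathcal C)=k$, then $\mathcal C$ shatters a tree of depth $k$.*

**Proof:** Let $d(V)$ be the largest depth of a tree shattered by $V$, with $d(\emptyset)=-1$. Consider the following on-line algorithm. It holds the class $V$ of functions consistent with the labels seen so far. Given $x$, it forms $V^b=\{f\in V:f(x)=b\}$ for $b=0,1$, and predicts a $b$ that maximizes $d(V^b)$.

The smaller of $d(V^0)$ and $d(V^1)$ is less than $d(V)$. Otherwise, joining two trees under a root labeled $x$ would show that $V$ shatters a tree of depth $d(V)+1$. So each mistake lowers $d(V)$, which never increases and is never negative. Hence $k\le d(\mathcal C)$, and we cut a deepest shattered tree at depth $k$. ■

## 4. $M_{\text{worst}}(S,\mathcal C)$ vs. $M_{\text{on-line}}(S,\mathcal C)$

Let $k=M_{\text{on-line}}(S,\mathcal C)\ge1$, and fix a tree $T$ as in Lemma 1. For each leaf choose one function of $\mathcal C$ that reaches it, and let $H$ be the set of these $2^k$ functions.

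### 4.1. Splitting a Class

A sequence $s_1,\ldots,s_n$ *splits* a class $V$ into nonempty subsets $A_0,A_1\subseteq V$ if, for some position $p$,

- all functions in $A_0\cup A_1$ agree on each of $s_1,\ldots,s_{p-1}$, and
- the functions in $A_b$ take the value $b$ on $s_p$, for $b=0,1$.

The two subsets need not cover $V$. The definition does not mention positions after $p$, so a split remains a split when the sequence is extended.

**LEMMA 2** *If an ordering $\sigma$ splits $V$ into $A_0,A_1$, then*
$$M(\sigma,V)\ge1+\min\{M(\sigma,A_0),M(\sigma,A_1)\}.$$

**Proof:** Take an optimal off-line algorithm for $V$. On all targets in $A_0\cup A_1$ it sees the same labels before step $p$, so it makes the same prediction at step $p$, say $1-b$. Changing this one prediction to $b$ saves a mistake on every target in $A_b$. Thus $M(\sigma,A_b)\le M(\sigma,V)-1$. ■

**LEMMA 3** *Let $V\subseteq H$ with $|V|\ge2$. Any sequence can be extended by at most $k$ elements so that it splits $V$ into two subsets, each of size at least $|V|/(n+1)$, where $n$ is the length after the extension.*

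**Proof:** Start with all of $V$ and read the sequence from its beginning. At each element, keep the surviving functions that take the majority value, breaking ties arbitrarily, and discard the others.

Whenever the sequence runs out and two or more functions survive, take the lowest common ancestor of their leaves in $T$, append its label, and continue. The survivors disagree on this element and agree on all earlier ones, so the element is new. After it is read, all survivors lie under one child of that ancestor. The ancestors used therefore have strictly increasing depths, and at most $k$ elements are appended.

In the end exactly one function survives. Let $a\ge1$ be the largest number of functions discarded in one step. Then $|V|\le 1+na\le(n+1)a$. At that step $a$ functions were discarded and at least $a$ were kept, and these two sets form the required split. ■

### 4.2. A General Bound

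**THEOREM 1** *Let $k=M_{\text{on-line}}(S,\mathcal C)\ge1$ and $m=M_{\text{worst}}(S,\mathcal C)$. Then*
$$k\le\frac{m(m+1)}2+m\log k .$$

**Proof:** Put $N_0=2^k$ and $N_{i+1}=N_i/(2^{i+1}k)$. The claimed inequality says exactly that $\log N_m\le0$. Suppose instead that $N_m>1$.

Start with $V_1=H$ and the empty sequence. For $j=1,2,\ldots,2^{m+1}-1$ in turn, apply Lemma 3 to $V_j$ and the current sequence, and call the two resulting subsets $V_{2j}$ and $V_{2j+1}$.

To see that each application is allowed, say that $V_j$ is on *level* $i$ if $2^i\le j<2^{i+1}$. We check by induction that classes on level $i$ have size at least $N_i$. This holds for $V_1$. If it holds for a class $V_j$ on level $i\le m$, then $|V_j|\ge N_i\ge N_m>1$, so Lemma 3 applies. After this $j$th application the length $n$ is at most $jk$, so $n+1\le2^{i+1}k$. Both new classes therefore have size at least $N_{i+1}$.

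Finally, append the unused elements of $S$ to obtain an ordering $\sigma$. All the splits remain valid for $\sigma$. By Lemma 2, the minimum of $M(\sigma,V_j)$ over a level grows by at least one each time we move up a level, from level $m+1$ to level $0$. Hence $M(\sigma,\mathcal C)\ge M(\sigma,V_1)\ge m+1$, contradicting the definition of $m$. ■

**COROLLARY 1** *For all $\mathcal X$, $\mathcal C$ and finite $S\subseteq\mathcal X$ with $k=M_{\text{on-line}}(S,\mathcal C)\ge1$,*
$$M_{\text{worst}}(S,\mathcal C)\ \ge\ \max\left\{1,\ \sqrt{2k}-\log k-\tfrac12\right\}.$$
*In particular, $M_{\text{worst}}(S,\mathcal C)$ is $\Omega(\sqrt k)$, and hence $\Omega(\sqrt{\log k})$.*

**Proof:** Theorem 1 rules out $m=0$, and it gives $2k\le m^2+m(1+2\log k)\le\left(m+\log k+\frac12\right)^2$. ■

## 5. Discussion

The proof shows where the square root comes from. Forcing the $i$th mistake requires a sequence that serves about $2^i$ subclasses, and a sequence of that length costs each subclass at most $i+\log k$ bits of its size. There are $k$ bits to spend, which is enough for about $\sqrt{2k}$ mistakes.

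By the construction in (Chase et al., 2025), which we do not reprove, the order $\sqrt k$ in Corollary 1 cannot be improved. We do not know whether the leading constant $\sqrt2$ is optimal.

## Notes

1. Another route extracts a class of thresholds from a shattered tree and presents its points in binary-search order. With the classical theorem of Shelah and Hodges this gives only $\Omega(\log\log k)$; see Section 3.2 of (Hanneke, Moran & Shafer, 2023) for the two ingredients. On that route the main work lies in the extraction theorem.
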